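# On the Depth of Hypergraph Neural Networks for Maximum Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Raising the arity of a hypergraph neural network from two to three reduces the depth needed for connectivity and shortest paths from linear to logarithmic. We show that maximum flow admits no such reduction at any arity. A network of arity $B$ needs $\Omega(n/(\log B\log\log B))$ layers to compute the maximum flow of an $n$-node graph with $O(n)$-bit capacities, whatever its width, precision and aggregation function. The optimal depth is therefore $\Theta(n)$ for every fixed $B\ge2$, and it remains nearly linear at arity $n$. The same lower bound holds for the feasibility of linear programs with coefficients $0,\pm1$. It also holds for the quantifier rank that $B$-variable counting logic needs on graphs distinguished by color refinement.

## 1 Introduction

Depth and arity are the two main design parameters of a hypergraph neural network, and one can sometimes be exchanged for the other. Luo, Mao, Tenenbaum and Kaelbling [1] study this exchange for Neural Logic Machines (NLMs) [2]. In their table of graph problems, connectivity and distance take $O(n)$ layers at arity two and $O(\log n)$ layers at arity three. Maximum flow is the deepest entry. It is listed at arity two with depth $O(n^3)$, marked as a conjectured lower bound, and no faster network of higher arity is given.

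This paper determines how far that entry can be improved. When width and precision are unrestricted, known facts about color refinement bring the depth down to $2n+1$. Our main result is that no fixed arity improves on this by more than a constant factor. More generally, arity $B$ saves at most a factor $O(\log B\log\log B)$, although each layer then stores $n^B$ features. The proof uses no complexity assumption.

The main ingredient is a circuit of XOR gates on which a false claim about the output can be defended for a nearly linear number of queries. The closest earlier construction, by Grohe, Lichter and Neuen [3], gives $\Omega(n/d^2)$ rounds against the $d$-dimensional Weisfeiler–Leman (WL) algorithm. Ours replaces $d^2$ by $\log d\log\log d$, which is optimal for such circuits up to the $\log\log d$ factor.

## 2 Flow Problems and Hypergraph Neural Networks

A *flow instance* consists of a set $V$ of $n$ nodes, two marked nodes $s$ and $t$, and integer capacities $c(u,v)\ge0$. It is *undirected* if $c$ is symmetric. The marks are the unary inputs of the network, and the capacities are its binary inputs.

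An NLM of depth $D$ and arity $B$ keeps a feature $T_i[\mathbf v]$ for each $0\le i\le D$ and each tuple $\mathbf v$ of at most $B$ nodes. The feature $T_0[\mathbf v]$ depends only on the inputs and equalities among the entries of $\mathbf v$. For $i\ge1$, $T_i[\mathbf v]$ is computed from the following data, taken over all reorderings $\mathbf v'$ of $\mathbf v$:

- the feature $T_{i-1}[\mathbf v']$;
- the previous feature of $\mathbf v'$ without its last entry, if $\mathbf v$ is nonempty;
- the multiset of features $T_{i-1}[\mathbf v',w]$ for $w\in V$, if $\mathbf v$ has fewer than $B$ entries.

The output is the final feature of the empty tuple. Our lower bounds allow arbitrary update functions, which may depend on the layer and on $n$. They also cover higher-order GNNs on $k$-tuples, which NLMs of arity $k+1$ simulate with two layers per round [1].

**Definition 2.1 (Depth of maximum flow).** $D(n,B)$ is the least $D$ with the following property. For every capacity bound, some NLM of depth $D$ and arity $B$ outputs the maximum flow value of every $n$-node instance within that bound. Its width and weights may depend on $n$ and on the bound.

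**Proposition 2.2 (Upper bound).** $D(n,B)\le 2n+1$ for every $B\ge2$.

This is a case of the known invariance of linear programs under color refinement [4, 5], and it agrees with the general depth bound for unbounded precision in [1]. Appendix A gives a direct proof.

## 3 Depth of Relational Neural Networks for Maximum Flow

All logarithms are binary. Write $\lambda(x)=\log(4x)\log\log(4x)$.

**Theorem 3.1 (Maximum flow at every arity).** There is a constant $\kappa>0$ such that the following holds for all sufficiently large $n$ and all $2\le B\le n$. There are two undirected $n$-node instances, with $O(n)$ edges and capacities at most $2^n$, that have different maximum flows but receive the same output from every NLM of arity $B$ and depth at most $\kappa n/\lambda(B)$. Hence
$$\frac{\kappa n}{\lambda(B)}\le D(n,B)\le 2n+1 .$$

We obtain the instances from a game on circuits, which is a form of the XOR pebble game in [6].

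**The Query Game.** An *XOR circuit* is a list of gates, each of which is the constant $0$ or the XOR of two distinct earlier gates. One XOR gate $o$ is the output. Every gate evaluates to $0$, but a player called Delayer claims that $o=1$.

A *position* is a partial assignment of bits to gates. It is *legal* if its constant gates have value $0$ and it satisfies every XOR equation whose three gates it assigns. The game with *memory* $b$ starts at $\{o\mapsto1\}$. In each round the other player, Prover, erases any entries he likes, leaving fewer than $b$, and names an unassigned gate. Delayer then assigns it a bit. She *survives $r$ rounds* if she has a strategy that keeps the position legal for that long.

**From Circuits to Flows.** A long game yields instances that shallow networks cannot separate.

**Lemma 3.2 (Reduction).** Suppose Delayer survives $2D$ rounds with memory $2B+1$ on a circuit with $\ell$ gates. For every $n\ge6\ell+2$ there are two undirected $n$-node instances, with $O(\ell)$ edges and capacities at most $2^{4\ell}$, whose maximum flows differ by one. Every NLM of arity $B$ and depth at most $D$ gives them the same output.

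*Proof sketch.* We represent each gate by one node for each of its two values. Geometrically decreasing capacities force a minimum cut to evaluate the circuit. The two instances differ in which value of $o$ is joined to $t$. Delayer's answers supply the bijections that match their aggregations. The full proof is in Appendix B.

**A Hard Circuit.** The following is the main construction.

**Theorem 3.3 (Long games on small circuits).** For all $b\ge2$ and $r\ge1$ there is an XOR circuit with $O((r+b)\lambda(b))$ gates on which Delayer survives $r$ rounds with memory $b$.

*Proof sketch.* The circuit is a row of expanders, nested like balanced parentheses, with a bypass around each nested block. Delayer hides her errors in gates that Prover has not approached, and his queries push them toward the constants. If he concentrates many queries on one block, she makes that block compute correctly and sends the errors through the bypass. The distance she loses is proportional to the number of queries he spent. The difficulty is to correct a block without changing earlier answers. We do this by solving one linear system per block, whose solvability is guaranteed by the choice of wiring. The full proof is in Appendix C.

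*Proof of Theorem 3.1.* Put $D=\lfloor\kappa n/\lambda(B)\rfloor$, which is positive for large $n$. Apply Theorem 3.3 with $r=2D$ and $b=2\min(B,D)+1$. A play of $2D$ rounds never holds more than $2D+1$ entries, so Delayer also survives with memory $2B+1$. The circuit has $\ell=O(D\lambda(B))$ gates. For small enough $\kappa$ we have $6\ell+2\le n$, and Lemma 3.2 applies. ∎

## 4 Linear Programs and Counting Logic

Large capacities are used only to make a cut evaluate a circuit. General linear programs can do this with small numbers. As in [5], a program is presented as a bipartite graph of variables and constraints. Coefficients are binary inputs, while bounds and right-hand sides are unary inputs. The next two corollaries take $n$, $B$ and $\kappa$ as in Theorem 3.1.

**Corollary 4.1 (Linear programming).** An NLM of arity $B$ needs depth greater than $\kappa n/\lambda(B)$ to decide the feasibility of linear programs with $n$ variables and constraints in total and all data in $\{0,1,-1\}$.

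Let $\mathrm{FOC}_B$ be first-order logic with $B$ variables and counting quantifiers.

**Corollary 4.2 (Variables against quantifier rank).** There are two vertex-colored graphs on $n$ nodes, with color classes of size at most four, that color refinement distinguishes but that satisfy the same $\mathrm{FOC}_B$ sentences of quantifier rank at most $\kappa n/\lambda(B)$.

Both proofs are in Appendix B.3.

## 5 Related Work

Loukas [7] derives depth–width lower bounds for message-passing networks from distributed computing. Those arguments use local communication and limited width. Hertrich and Sering [8] construct polynomial-size ReLU networks for exact maximum flow. They note that the P-completeness of the problem [9] makes highly parallel networks unlikely. Theorem 3.1 is an unconditional statement of this kind for hypergraph networks. The idea of evaluating a circuit with exponentially scaled capacities comes from [9].

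Encoding parity constraints in graphs goes back to Immerman [10] and to Cai, Fürer and Immerman [11]. Our use of bijections follows Hella [12]. Fürer [13] proves linear lower bounds on WL rounds, but a constant factor more dimensions separates his graphs in logarithmically many rounds. Berkholz and Nordström [6] obtain about $n^{1/(1+\log d)}$ rounds in dimension $d$ for structures separated in dimension two. Grohe, Lichter and Neuen [3] use layered expanders to obtain $\Omega(n/d^2)$ rounds for structures separated in a fixed dimension. Their bound is already linear for constant $d$. What we add is the dependence on $d$ and the transfer to flows. Superlinear bounds are also known [3, 6], most recently the tight $\Omega(n^{d-1})$ bound of [14]. Color refinement cannot distinguish those pairs, so they give no lower bound for maximum flow.

The recursive layout of our circuit is modeled on the pebbling graphs of Paul, Tarjan and Celoni [15]. Closing a set of variables under nearly determined constraints of an expander is a standard method in proof complexity; see [16]. In the other direction, the pebbling strategy of Dymond and Tompa [17], in the query form given by Chan [18], wins on $m$ gates in $O(m/\log m)$ rounds. Applied to successive windows of $b$ gates, it wins on $\ell\ge b\ge3$ gates in $O(\ell/\log b)$ rounds. Thus Theorem 3.3 is optimal up to its $\log\log b$ factor when $r\ge b$.

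## 6 Conclusion

With unrestricted width and precision, maximum flow has depth $\Theta(n)$ at every fixed arity of at least two, and no arity makes it much shallower. For growing $B$, our upper and lower bounds differ by a factor $O(\lambda(B))$. The flow lower bound concerns exact values and uses exponentially large capacities. We do not settle the case of polynomial capacities, or the depth needed by networks of bounded width.

# Appendix

Appendix A proves the upper bound. Appendix B turns circuits into flow instances and proves the two corollaries. Appendix C constructs the hard circuit and Delayer's strategy.

## A Proof of Proposition 2.2

Let $\chi_0(u)$ record whether $u$ is $s$, $t$ or neither. Let $\chi_{i+1}(u)$ consist of $\chi_i(u)$ and the multiset of triples $(c(u,v),c(v,u),\chi_i(v))$ over $v\in V$. Two layers of arity two compute one such round, and one last layer reads the histogram of $\chi_n$. There are finitely many instances, so one-hot encodings, sum aggregation and MLPs suffice for these steps and for any function of the histogram. It remains to show that the histogram determines the maximum flow.

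The partition into colors can be properly refined at most $n-1$ times, so $\chi_{n-1}$ and $\chi_n$ have the same classes. The histogram therefore determines the total capacity $c(P,Q)$ from each class $P$ to each class $Q$. Each node of $P$ has capacity $c(P,Q)/|P|$ into $Q$, and each node of $Q$ has capacity $c(P,Q)/|Q|$ from $P$.

Summing a flow over classes gives a flow of equal value in the quotient instance with capacities $c(P,Q)$. Conversely, given a quotient flow $\bar f$, put
$$f(u,v)=c(u,v)\,\bar f(P,Q)/c(P,Q)\qquad(u\in P,\ v\in Q),$$
with $0/0=0$. This respects the capacities and gives each node of $P$ a $1/|P|$ share of the inflow and outflow of $P$. It is thus a flow of the same value, and the two maximum flows agree. ∎

## B From Circuits to Flows: Proofs

### B.1 The two instances

Give the $i$-th gate $g$ the weight $w_g=4^{2(\ell-i)+1}$ and two *value nodes* $g[0],g[1]$.

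- If $g$ is constant, join $g[0]$ to $s$ and $g[1]$ to $t$, with capacity $w_g$.
- If $g=g'\oplus g''$, add four *pair nodes* $g[p,q]$. Join $g[p,q]$ to $g'[p]$, $g''[q]$ and $t$ with capacity $4w_g$, and to $g[p\oplus q]$ with capacity $w_g$. Join both value nodes of $g$ to $s$ with capacity $w_g$.

Pad with isolated nodes to reach $n$ nodes. For $a\in\{0,1\}$, the instance $G^a$ has one further edge, of capacity one, between $o[a]$ and $t$.

Order the gate nodes by gate, with pair nodes before value nodes. Ignoring the unit edge, each gate node has one or three *defining edges* to terminals and earlier nodes. These share a capacity $W\ge4$ that is a power of four. Among its edges to later nodes, each smaller power of four occurs at most twice. Its other edges, including the unit edge, therefore have total capacity at most
$$1+2(4+16+\dots+W/4)<W.$$
In a minimum cut, each gate node must lie on the same side as the majority of its defining neighbors, since otherwise moving it would reduce the cut.

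So a pair node is on the side of $s$ exactly when both of its input nodes are. A value node of an XOR gate is on that side exactly when at least one of its two pair nodes is. By induction, the gate nodes on the side of $s$ are precisely the nodes $g[0]$ and $g[0,0]$, in both instances. This cut contains the unit edge in $G^0$ but not in $G^1$. The maximum flows therefore differ by one.

### B.2 Shallow networks agree on the instances

A position $\sigma$ *covers* the value nodes of each gate it assigns. It covers the pair nodes of $g=g'\oplus g''$ if it assigns $g'$ and $g''$. It acts on covered nodes by
$$g[p]\mapsto g[p\oplus\sigma(g)],\qquad g[p,q]\mapsto g[p\oplus\sigma(g'),\,q\oplus\sigma(g'')].$$
Terminals and padding nodes are always covered and fixed. The construction has the following property.

$(*)$ *If $\sigma$ is legal and $\sigma(o)=1$, its action carries the inputs of $G^0$ on covered nodes to those of $G^1$.*

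Only three kinds of edges need checking. An edge from $g[p,q]$ to $g[p\oplus q]$ is preserved because $\sigma$ satisfies the equation of $g$. The terminal edges of a constant gate are preserved because its value is $0$. The unit edge is preserved because $\sigma(o)=1$.

Call $\sigma$ *$k$-safe* if it is legal, has at most $2B+1$ entries, assigns $1$ to $o$, and lets Delayer survive $k$ more rounds with memory $2B+1$. Erasing entries other than $o$ preserves safety. We claim that if $\sigma$ is $2i$-safe and covers $\mathbf v$, then $T_i[\mathbf v]$ in $G^0$ equals $T_i[\sigma\mathbf v]$ in $G^1$.

For $i=0$ this is $(*)$. For $i\ge1$, induction handles reordered and shortened tuples, so only the multisets remain. Let $\mathbf v$ have fewer than $B$ entries. Restrict $\sigma$ to $o$ and the gates needed to cover $\mathbf v$, leaving at most $2B-1$ entries.

Divide the nodes into *groups*: the value nodes of one gate, the pair nodes of one gate, and singletons for the rest. For each group, at most two queries give a $(2i-2)$-safe extension that covers it. The action of that extension permutes the group. Together these permutations form a bijection $\pi$ of $V$. By induction, $T_{i-1}[\mathbf v,w]$ in $G^0$ equals $T_{i-1}[\sigma\mathbf v,\pi w]$ in $G^1$ for every $w$. The multisets agree, which proves the claim.

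Taking the empty tuple and $\sigma=\{o\mapsto1\}$ proves Lemma 3.2. ∎

### B.3 Proofs of the corollaries

Use the circuit from the proof of Theorem 3.1. The induction above applies to any two inputs that satisfy $(*)$.

*Proof of Corollary 4.1.* Make each value node a variable in $[0,1]$, and make each pair node the constraint
$$g[p\oplus q]-g'[p]-g''[q]\ge-1.$$
All other nodes are unused variables. For each constant gate $g$, raise the lower bound of $g[0]$ to $1$. In program $a$, lower the upper bound of $o[a]$ to $0$. These programs satisfy $(*)$. The constraints force $g[0]=1$ for every gate, so program $0$ is infeasible. Program $1$ is solved by setting every $g[0]=1$ and every $g[1]=0$. ∎

*Proof of Corollary 4.2.* Drop the capacities from $G^0$ and $G^1$, and color each node by its group. The capacity of an edge is determined by the colors of its ends. If color refinement did not distinguish these graphs, Appendix A would give $G^0$ and $G^1$ equal maximum flows, a contradiction.

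The colored graphs satisfy $(*)$. The induction in B.2 also shows that $\mathbf v$ and $\sigma\mathbf v$ satisfy the same $\mathrm{FOC}_B$ formulas of quantifier rank at most $i$. For a counting quantifier, drop the entry of the quantified variable and use $\pi$ to match the witnesses. ∎

## C Proof of Theorem 3.3

All linear algebra is over $\mathbb F_2$, and we identify a vector with its support. Put $h=\lceil\log(64b)\rceil$ and $\varepsilon=2^{-20}$. Let $K$ be the least positive multiple of $2^{20}$ with
$$\varepsilon K\ge1+60\log((h+1)K).\tag{1}$$
Then $K=O(\log h)$. Write $M_j=K2^j$.

### C.1 The circuit

A *hub* of level $j$ is a set of $M_j$ gates called *cells*. A *block* $\beta$ of level $j$ is a sequence consisting of an entry hub $E_\beta$, two child blocks of level $j-1$, and an exit hub $X_\beta$. Both $E_\beta$ and $X_\beta$ have level $j$. At level $0$ the children are omitted. A block of level $j$ contains $4\cdot2^j-2$ hubs and $2(j+1)M_j$ cells.

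The circuit is a row of $L=5\lceil r/b\rceil+2$ blocks of level $h$. Number all its hubs from left to right. The cells of the last hub are the constants, and $o$ is a cell of the first hub. Every nonconstant cell $x$, lying in hub $H$, *owns* one or two *ports*:

- a *near port* in hub $H+1$;
- a *far port* in the exit hub of the parent of $\gamma$, if $H+1$ is the entry hub of a block $\gamma$ of level less than $h$.

A port in a hub is the XOR of eight distinct cells of that hub, its *inputs*. It is computed by a chain of seven XOR gates, the first six of which we call *inner gates*. A cell with two ports is their XOR, and a cell with one port is that same gate. The circuit has at most $15$ gates per cell, so its size is
$$O(LhK2^h)=O((r+b)\lambda(b)).$$

A hub of level $j$ contains at most $2M_j$ ports, and they have distinct owners. If $j<h$, these owners lie in the parent of the block whose entry or exit the hub is.

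For a block $\beta$, the *$\beta$-gates* are its cells outside $X_\beta$ and all ports in the hubs it contains. No cell of $\beta$ outside $X_\beta$ owns a port outside $\beta$. Hence each $\beta$-gate $g$ is computed as a linear function $\langle u_g,y\rangle$ of the vector $y$ of ports in $X_\beta$. The vectors $u_g$ depend only on the wiring of hubs to the left of $X_\beta$.

### C.2 The wiring

For a hub, let $A$ be the incidence matrix whose rows are its ports and whose columns are its cells. Write $N(T)$ for the set of inputs of a set $T$ of ports.

**Lemma C.1.** The inputs of the ports can be chosen so that every hub of level $j$ satisfies the following.

- **(W1)** Every nonempty set $T$ of at most $\varepsilon M_j$ ports in the hub has $|N(T)|>6|T|$.
- **(W2)** Suppose the hub is $X_\beta$, and $u$ is a sum of at most $55\cdot2^j$ vectors $u_g$ of $\beta$-gates. If $|u|>\varepsilon M_j$, then $|A^{\top}u|>2\cdot2^j$.

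*Proof.* We wire the hubs from left to right. Split the current hub, of size $M=M_j$, into eight equal parts. Each port independently chooses one uniform input from each part.

If a set of $k$ ports violates (W1), at least $2k$ of its $8k$ choices repeat an earlier choice. Each choice does so with conditional probability at most $8k/M$. So (W1) fails with probability at most
$$\sum_{1\le k\le\varepsilon M}\Big(\frac{2eM}{k}\Big)^k2^{8k}\Big(\frac{8k}{M}\Big)^{2k}\le\sum_{k\ge1}(2^{15}e\varepsilon)^k<\frac17 .$$

For (W2), fix vectors $u$ and $v$ with $|u|>k:=\varepsilon M$. Condition on the choices of all but $k$ ports of $u$. The event $A^\top u=v$ then prescribes the set $Y$ of cells in the first part that these $k$ ports hit an odd number of times. We may assume $|Y|\le k$, since otherwise the event is impossible. At least $k/2$ of the $k$ choices must land in $Y$ or repeat an earlier one, and each does so with conditional probability at most $16\varepsilon$. Hence
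$$\Pr[A^\top u=v]\le2^k(16\varepsilon)^{k/2}\le2^{-\varepsilon M}.$$

A pair $(u,v)$ that could violate (W2) is specified by at most $60\cdot2^j$ of the at most $6(j+1)M$ cells and ports in $\beta$. There are at most $((h+1)K)^{60\cdot2^j}$ such choices, and they do not depend on the current wiring. By (1), (W2) fails with probability at most $1/2$. Some wiring therefore satisfies both conditions. ∎

### C.3 Frames

Delayer records her commitments in a *frame* $(S,O)$, where $S$ is a set of *settled* cells and $O$ is a set of *open* ports. The cells in $S\cup N(O)$ are *frozen*.

A block of level $j$ is *crowded* if it contains more than $2^j$ settled cells. It is *dead* if it or one of its ancestors is crowded, and *live* otherwise. The hubs $E_\beta$ and $X_\beta$ have the same status as $\beta$.

Every frame is built from $(\emptyset,\emptyset)$ by *requests*. A request for a cell $x$ does the following:

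1. Add $x$ to $S$.
2. While some live hub has a port outside $O$ with at least five frozen inputs, add that port to $O$ and its owner to $S$.

Thus every open port has a settled owner. Between requests, every port that lies in a live hub and is not open has at most four frozen inputs.

**Lemma C.2.** For a sequence of $k\le2^{h-1}$ requests starting from the empty frame:

(a) At all times $|S|\le2k$. In particular, every block of level $h$ stays live.

(b) At all times, a hub of level $j$ has at most $3\cdot2^j$ open ports, and at most twice as many frozen cells as settled cells.

(c) Suppose a block $\beta$ of level $j$ is live before one of the requests. After that request, $\beta$ contains at most $11\cdot2^j$ settled cells, and each of $E_\beta,X_\beta$ has at most $22\cdot2^j$ ports with settled owners.

*Proof.* We prove (a) and (b) by induction over the individual additions. Let $O_H$ be the set of open ports in a hub $H$ of level $j$. When a port is opened there, $H$ is live. If $j<h$, the owners of the earlier open ports lie in an uncrowded block of level $j+1$. If $j=h$, their number is bounded by (a). Thus $|O_H|\le2^{j+1}+1\le3\cdot2^j\le\varepsilon M_j$.

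Opening a port freezes at most three new cells of its hub. Together with (W1), this gives
$$6|O_H|\le|(S\cup N(O))\cap H|\le|S\cap H|+3|O_H|.$$
So $|O_H|\le|S\cap H|/3$, which proves (b). Summing over hubs gives $|S|\le k+|O|\le k+|S|/3$, which proves (a).

For $j=h$, part (c) follows from (a). Let $j<h$. Up to and including the addition that kills it, if there is one, $\beta$ holds at most $2^j+1$ settled cells. For the rest of the request, its cells can be settled only by opening ports outside $\beta$. Those ports are owned by cells of $X_\beta$ and lie in at most one hub of level $j$ and one of level $j+1$. By (b), they add at most $9\cdot2^j$ cells, which proves the first bound. The second follows by applying the first to the parent of $\beta$, which was also live. ∎

### C.4 Updating the assignment

Delayer also keeps an assignment $\alpha$ of bits to all cells and ports. A port is *correct* if its bit is the XOR of the bits of its inputs. The assignment *fits* a frame if

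- every nonconstant cell equals the XOR of its ports, and
- every port that has a settled owner or lies in a dead hub is correct.

It has *front at most $F$* if all cells and ports in hubs numbered above $F$ are zero.

**Lemma C.3.** Consider a sequence of requests as in Lemma C.2. Suppose $\alpha$ fits the frame after some initial part of the sequence and has front at most $F$. Then $\alpha$ can be updated at each remaining request so that it fits the new frame. No update changes a previously settled cell or a port owned by one. Throughout, the front is at most $F+10\cdot2^h$.

*Proof.* Let one request turn $(S,O)$ into $(S',O')$. In describing its update, "frozen" and "open" refer to $(S,O)$.

**The update.** Visit, from left to right, the hubs that were live before the request. Let $H$ be the current hub, of level $j$, with cell values $x$, port values $y$ and matrix $A$. There are two kinds of visit.

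- The visit is *closing* if $H=X_\beta$ for a block $\beta$ that died during this request. Let $Z$ be the set of $\beta$-gates that belong to $S'$ or are ports owned by cells of $S'$. Let $U$ be the span of the $u_g$ with $g\in Z$. Lemma C.2(c) gives $|Z|\le(11+22+22)2^j=55\cdot2^j$, counting cells, their ports, and ports in $E_\beta$.
- Otherwise the visit is *ordinary*. Let $U$ be the span of the unit vectors of the ports in $H$ with owners in $S'$. There are at most $22\cdot2^j\le\varepsilon M_j$ such ports.

Choose $x'$ that agrees with $x$ on frozen cells and satisfies
$$\langle u,Ax'\rangle=\langle u,y\rangle\qquad\text{for all }u\in U.\tag{2}$$
Take $x'=x$ whenever this works. Replace $x$ by $x'$. For each nonconstant cell that changes, flip its near port if hub $H+1$ was live before the request, and flip its far port otherwise. In the latter case $H+1$ must be the entry hub of a dead block with a live parent, so the far port exists.

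In a closing visit, also reset every $\beta$-gate $g$ to $\langle u_g,Ax'\rangle$. For each port in $E_\beta$ that changes, flip the far port of its owner. That far port exists because $\beta$ has level less than $h$.

Each visit restores all cell equations. Every flipped port lies in a hub that is still to be visited.

**Settled values are preserved.** Replacing $x$ by $x'$ changes only cells outside $S$, and the accompanying flips affect only their ports.

Consider the reset in a closing visit. Both children of $\beta$, if it has any, were dead already or have had their closing visits. So all ports in their hubs are correct. The ports in $E_\beta$ with owners in $S'$ were made correct at the visit to $E_\beta$, and neither they nor the cells of $E_\beta$ have changed since. Therefore every $g\in Z$ has value $\langle u_g,y\rangle$ just before the visit. By (2), the reset preserves it. The flips that accompany the reset affect only ports with owners outside $S'$.

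**The system (2) is solvable.** It suffices to show that $\langle u,Ax\rangle=\langle u,y\rangle$ whenever $u\in U$ and $A^\top u$ is supported on frozen cells. Since $H$ was live, it has at most $2\cdot2^j$ frozen cells. It follows that $|u|\le\varepsilon M_j$, by (W2) in a closing visit and by the definition of $U$ in an ordinary one.

Let $T$ be the set of ports in $u$ that are not open. Inputs of open ports are frozen, so $A^\top T$ is also supported on frozen cells. Suppose $T$ is nonempty. By (W1), the number of cells that are inputs to exactly one port of $T$ is at least
$$2|N(T)|-8|T|>4|T|.$$
Some port of $T$ therefore has five such inputs. At most four of them are frozen, so $A^\top T$ contains an unfrozen cell, a contradiction.

Thus $u$ consists of open ports. These were correct before the request, and neither they nor the cells of $H$ have changed. This gives the required equality.

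**The result fits the new frame.** An ordinary visit corrects the ports in $H$ with owners in $S'$. A closing visit corrects all ports in $\beta$. A hub that has been visited, or that was dead before the request, can later be changed only by the closing visit of a block containing it. Such a visit leaves all its ports correct.

**The front moves slowly.** Treat $F$ as a running bound, raised whenever a $1$ appears beyond it. Let $S_{\rm end}$ be the final set of settled cells.

An ordinary visit changes something only if $H$ has an incorrect port whose owner was newly settled. In that case $H\le F$. If the visit flips near ports, it raises $F$ by at most one. Each cell owns at most two ports, so these increases total at most $2|S_{\rm end}|$.

If an ordinary visit flips far ports, both $H$ and those ports lie in the parent of a dead block. A closing visit changes something only if $\beta$ already contains a $1$, and all its changes lie in the parent of $\beta$. In both cases, every hub newly passed by $F$ lies in the parent of a dead block.

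In the final frame, the maximal dead blocks are disjoint and crowded. One of level $j$ contains more than $2^j$ settled cells, while its parent contains fewer than $8\cdot2^j$ hubs. The parents of dead blocks therefore cover at most $8|S_{\rm end}|$ hubs. In total, $F$ increases by at most $10|S_{\rm end}|\le10\cdot2^h$. ∎

### C.5 Delayer's strategy

The *anchor* of a cell is the cell itself, and the anchor of a port is its owner. The anchors of an inner gate are the eight inputs of its port. Extend $\alpha$ to inner gates by evaluating them from those inputs. By Lemma C.3, a gate keeps its value as long as its anchors remain settled.

Initially, $\alpha$ gives the value $1$ to $o$ and its near port, and $0$ to all other cells and ports. It fits the empty frame and has front at most $2$. Delayer first requests $o$. The first hub contains no ports and lies in no dead block, so $o$ keeps the value $1$.

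When Prover names a gate, Delayer requests its anchors, updates $\alpha$, and answers with its value. She divides the play into phases of $b$ rounds. Each phase starts with a frame that is built by at most $8b$ requests and settles all anchors of the current position. The rounds of the phase add at most $8b$ requests.

At the end of a phase she discards her old commitments. She builds a separate frame $(S^*,O^*)$ from the empty one by requesting the at most $8b$ anchors of the current position. Lemma C.2 gives $|S^*|\le16b$. She then requests every cell of $S^*$ in her current frame, updating $\alpha$ as usual. Now every cell settled in the separate frame is settled in the current one, and likewise for dead blocks. Hence $\alpha$ fits $(S^*,O^*)$, and she starts the next phase with this frame.

No frame is built by more than $32b\le2^{h-1}$ requests, so Lemmas C.2 and C.3 always apply. During the first $r$ rounds, the front is at most $2+10\lceil r/b\rceil2^h$. The circuit has at least
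$$2L\cdot2^h=(10\lceil r/b\rceil+4)2^h$$
hubs, so the constants remain zero.

The position always agrees with $\alpha$. The equations of inner gates and of cells with two ports hold under $\alpha$. If the position assigns a port, its owner is settled, so the port is correct and its equation holds as well. Every position is therefore legal, and Delayer survives $r$ rounds. ∎
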